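# Federated Matrix Factorization to Global Accuracy: Optimal Uplink Cost and Application to Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for federated matrix factorization (MF) upload a model-sized message in every round and guarantee only stationarity. Coreset methods guarantee global accuracy $\epsilon$, but upload about $\epsilon^{-2}$ samples. We determine how many bits global accuracy requires. For a fixed number of clients and clusters, and data of dimension $M\gtrsim\log(1/\epsilon)$, a $(1+\epsilon)$-approximate solution of K-means or of orthogonal nonnegative MF costs
$$\tilde\Theta(M+\epsilon^{-2})\ \text{bits}.$$
The lower bound holds for all interactive randomized protocols. The upper bound comes from a new protocol, FedMLS, which describes many samples coarsely and few samples finely. It extends to Frobenius MF with arbitrary per-sample constraints and regularizers. Its cost is one round of gradient sharing plus a dimension-free term. The results concern communication, and computation is unrestricted.

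## I. Introduction

Matrix factorization approximates a data matrix $X=[x_1,\dots,x_N]\in\mathbb R^{M\times N}$ by a product of $W=[w_1,\dots,w_K]\in\mathbb R^{M\times K}$ and $H=[h_1,\dots,h_N]\in\mathbb R^{K\times N}$. We study
$$\min_{W,H}\ F_X(W,H)=\|X-WH\|_F^2+\mu\|W\|_F^2+\sum_{j}R(h_j)\quad\text{s.t.}\quad \|w_k\|\le r_W,\ \ h_j\in\mathcal H. \tag{1}$$
Neither $\mathcal H$ nor $R$ has to be convex, so (1) includes K-means, sparse coding and semi-nonnegative MF.

In the federated setting, the columns of $X$ are divided among $P$ clients, and a server must learn $W$. Wang and Chang [1] take the total uplink traffic as the cost. In their algorithm FedMGS, client $p$ uploads $H_pH_p^\top$ and $X_pH_p^\top$. These $MK+K^2$ numbers let the server optimize $W$ for the current $H$, and $O(1/\epsilon)$ such rounds give an $\epsilon$-stationary point. They compare this approach experimentally with one-shot coreset methods.

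The comparison leaves a basic question open: what is the smallest uplink cost of a globally accurate factorization, over all protocols?

### A. Related Works

Distributed coresets for K-means were developed in [2]. The best size bound is $\tilde O(\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\})$ points [3], and a coreset can be built with $\tilde O(PK+KM\epsilon^{-4})$ bits [4]. For fixed $K$ and large $M$, a summary that approximates the cost of every solution needs about $M\epsilon^{-2}$ bits [5].

Finding one good solution is cheaper, because the dimension can first be reduced by random projection or principal components [6]–[8]. The best bounds we can assemble from these works are $\tilde O(M+\epsilon^{-3})$ for fixed $P,K$, and $\tilde O(PKM+K\epsilon^{-6})$ if linear dependence on $K$ is required. An additive split between dimension and accuracy is also known for PCA [9].

The clustering lower bounds of [10], [11] do not grow as $\epsilon\to0$ when $P$ and $K$ are fixed. Bounds for summaries [5], [12] concern a single message that answers all queries. They do not constrain an interactive search for one solution.

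### B. Contributions

1. We give a protocol for (1) that uses $\tilde O(PK(M+K)+K^3\epsilon^{-2})$ bits. For K-means, a variant uses $\tilde O(PKM+K\epsilon^{-3})$ bits.
2. We prove that $(1+\epsilon)$-approximate K-means needs $\tilde\Omega(KM+K\epsilon^{-2})$ bits, already with two clients. This settles the dependence on $M$ and $\epsilon$. The same holds for orthogonal NMF, whose penalized form is the clustering model in [1].

The protocol builds on adaptive column sampling [13], multilevel Monte Carlo [14] and PAC-Bayesian mean estimation [15]. Treating a leading subspace exactly and the remainder by random projections is the idea behind Hutch++ [16]. The lower bound adapts the use of the kernel $|\langle z,s\rangle|$ on the Boolean cube by Li, Wang and Woodruff [12].

**Synopsis:** Section II defines the model. Sections III and IV present the protocol and the lower bound, and Section V concludes. Proofs are in the appendices.

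**Notation:** $\|\cdot\|_2$ is the spectral norm of a matrix. $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(PKMN\Xi/\epsilon)$, with $\Xi$ defined below. "Polynomial" refers to the same parameters. A *Gaussian sketch* with $m$ rows has independent $\mathcal N(0,1/m)$ entries.

## II. Federated MF and Application to Clustering

### A. Model and Communication Cost

**Assumption 1.** $X$ has integer entries, $\mathcal H$ is nonempty and compact, $R\ge0$ is continuous, $\mu\ge0$ and $r_W>0$. The quantities $\|x_j\|$, $\|h\|$, $R(h)$, $\mu$ and $r_W$ are at most a known $\Xi\ge2$.

In each round the server broadcasts and selects clients, who reply with self-delimiting bit strings. Broadcasts, public coins and computation are free. The cost is the worst-case number of uploaded bits. For fixed $P$, charging for broadcasts changes only a constant factor, since the server can simply forward the uploads.

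The server outputs a feasible $W$, whose value is $f(W)=\min_HF_X(W,H)$. We write $f^\star(X)$ for the optimum of (1).

### B. Federated Clustering

K-means is the case $\mathcal H=\{e_1,\dots,e_K\}$, $R=0$, $\mu=0$, $r_W=\Xi$. Its optimal value is denoted by $\mathrm{km}(X)$. Orthogonal NMF (ONMF) takes $X\ge0$ and minimizes $\|X-WH\|_F^2$ over $W,H\ge0$, with at most one nonzero entry in each column of $H$.

## III. Federated MF by Multilevel Sampling

### A. FedMLS Algorithm

Let $\delta$ be a sufficiently small constant multiple of $\epsilon$.

**Reference points:** Each client uploads the $K$ columns that serve best as K-means centers for its own data, with their cluster sizes. The server picks the best $K$ centers $a_1,\dots,a_K$ among these weighted points. Let $a_{i(j)}$ be nearest to $x_j$, and put $A=[a_{i(j)}]_j$. The clients report the cluster sizes and their shares of $\|X-A\|_F^2$. If $X=A$, the server knows the data and solves (1). Otherwise it sets
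$$\Delta=\|X-A\|_F^2+f^\star(A).$$

**Graded sketch:** The parties alternate random projection and column sampling. This maps $X$ to a matrix $Y$ with row blocks $Y^0,\dots,Y^L$. For $\ell\ge1$, block $\ell$ has $\tilde O(2^\ell)$ rows and squared spectral norm $O(\Delta2^{-\ell})$. Each step doubles the number of sampled columns and halves their dimension.

**Multilevel estimation:** At level $t$, a sample is described by its leading blocks and a few random projections of the rest. For fixed $K$, $\tilde O(2^t)$ bits determine its loss at an optimal $W$ to accuracy $2^{-t}$. Only $\tilde O(2^t)$ nats of information about $W$ matter at this accuracy.

The correction between consecutive levels therefore needs $\tilde O(2^{-t}\delta^{-2})$ samples, and each level costs $\tilde O(\delta^{-2})$ bits. Penalties make the corrections essentially nonnegative. This prevents a poor $W$ from looking good, even when its corrections have large variance.

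> **Algorithm 1: FedMLS**
> 1. Compute the reference points and $\Delta$.
> 2. Build the graded sketch $Y$ (Lemma 1).
> 3. **Server side:** sample columns at each level and form the estimate $\hat Q$ (Lemma 2). Broadcast an approximate minimizer $\hat W$ of $\hat Q(W)+\mu\|W\|_F^2$.
> 4. **Client side:** compute the best $H_p$ for $Y_p$ and $\hat W$. Upload $H_pH_p^\top$ and $X_pH_p^\top$.
> 5. **Server side:** output the best $W$ for $X$ and this $H$.

Steps 4 and 5 are one FedMGS exchange.

### B. Analysis of FedMLS

**Theorem 1.** *Let $0<\epsilon<1$. Under Assumption 1, FedMLS uses $O(\log(2K/\epsilon))$ rounds and*
$$\tilde O\big(PK(M+K)+K^3\epsilon^{-2}\big)$$
*bits. With probability at least $0.9$, its output satisfies*
$$f(W)\le(1+\epsilon)f^\star(X)+\epsilon\,\mathrm{km}(X). \tag{2}$$

**Proof:** See Appendix A.

For K-means, (2) is a relative error bound. Whenever $0\in\mathcal H$ and $R(0)=0$, the error is at most $2\epsilon\|X\|_F^2$. The partition of the data among the clients is arbitrary.

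For many clusters, a simpler use of the same estimator gives linear dependence on $K$.

**Theorem 2.** *A $(1+\epsilon)$-approximate K-means solution can be found, with probability at least $0.9$, in $O(1)$ rounds and $\tilde O(PKM+K\epsilon^{-3})$ bits.*

**Proof:** See Appendix B.

FedMLS also lowers the cost of stationarity. Call $(W,H)$ *$\epsilon$-stationary* if $H$ is optimal for $W$, and reoptimizing $W$ gains at most $\epsilon(f^\star(X)+\mathrm{km}(X))$. For fixed $P,K$, the usual descent bound for FedMGS gives $\tilde O(M/\epsilon)$ bits from a constant-factor initialization.

**Corollary 1.** *For fixed $P,K$, an $\epsilon$-stationary point can be found, with probability at least $0.9$, using $\tilde O(M+(M/\epsilon)^{2/3})$ bits.*

**Proof:** Run FedMLS with accuracy $\epsilon'=(\epsilon/M)^{1/3}$. Follow it with $O(1+\epsilon'/\epsilon)$ rounds of FedMGS, using all clients and exact block minimization. Up to negligible rounding, the gains sum to at most $\epsilon'(f^\star+\mathrm{km})$. The server sees each gain and returns the iterate with the smallest one. ∎

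## IV. A Lower Bound for All Protocols

### A. Hard Instances

Place heavy points at $\pm e_1,\dots,\pm e_d$. They have $2^{d-1}$ optimal 2-means partitions, one for each pair $\pm s\in\{\pm1\}^d$. Then add light points on the cube $\{\pm1\}^d$. By adjusting their multiplicities, each client can change the costs of these partitions separately, by about $2^{-d/2}$. Finding the best partition then amounts to finding a common element of two private sets, in a universe of size about $\epsilon^{-2}$.

### B. Communication Lower Bound

**Theorem 3.** *Let $P,K\ge2$, let $\epsilon$ be below an absolute constant, and let $M\ge2\log_2(1/\epsilon)$. Every protocol that finds a $(1+\epsilon)$-approximate K-means solution with probability $2/3$ uploads*
$$\Omega\Big(KM+\frac{K}{\epsilon^2\log^{14}(1/\epsilon)}\Big)$$
*bits, on instances with $N$ and $\Xi$ polynomial in $K$, $M$ and $1/\epsilon$.*

**Proof:** See Appendix C.

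**Corollary 2.** *Fix $P,K\ge2$, and let $M\ge2\log_2(1/\epsilon)+1$. The communication complexity of $(1+\epsilon)$-approximate K-means is $\tilde\Theta(M+\epsilon^{-2})$. The same holds for ONMF.*

**Proof:** For K-means, combine Theorems 1 and 3. For ONMF, see Appendix D.

## V. Conclusion

With fixed numbers of clients and clusters, globally accurate federated clustering costs one model-sized exchange plus about $\epsilon^{-2}$ bits. No amount of interaction or local computation improves this.

The joint dependence on $K$ and $\epsilon$ remains open. For K-means, the accuracy term lies between $K\epsilon^{-2}$ and $\min\{K^3\epsilon^{-2},K\epsilon^{-3}\}$. Theorem 1 does not cover general entrywise constraints on $W$, as in ordinary NMF. Finally, the protocols use exhaustive search and carry no privacy guarantee.

## Appendix A: Proof of Theorem 1

A protocol aborts if it exceeds its stated budget. This will happen only on the failure events below.

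**Size of $\Delta$:** Restricting centers to data points at most doubles the K-means cost. Replacing each column by its local representative therefore gives $X'$ with $\|X-X'\|_F^2\le2\,\mathrm{km}(X)$. By the triangle inequality, $\mathrm{km}(X')\le6\,\mathrm{km}(X)$, and so
$$\|X-A\|_F^2\le(\sqrt2+\sqrt{12})^2\,\mathrm{km}(X)\le24\,\mathrm{km}(X).$$
For any two data matrices,
$$F_Z(W,H)\le2F_{Z'}(W,H)+2\|Z-Z'\|_F^2. \tag{3}$$
Together with integrality, this gives $1\le\Delta\le72(\mathrm{km}(X)+f^\star(X))$.

**The graded sketch:** Put $L=\lceil\log_2(K/\delta)\rceil$. Let $Y^0$ be the projection of $X$ onto $\mathrm{span}(a_1,\dots,a_K)$, written in an orthonormal basis.

**Lemma 1.** *With $O(L)$ rounds and $\tilde O(P+K^2\delta^{-2})$ bits, the clients obtain their columns of a matrix $Y=[Y^0;\dots;Y^L]$ such that, with probability $0.99$:*

*(a) for $\ell\ge1$, $Y^\ell$ has $\tilde O(2^\ell)$ rows and $\|Y^\ell\|_2^2\le3\Delta2^{-\ell}$;*

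*(b) $\sum_{\ell\ge1}\|Y^\ell\|_F^2\le2\Delta$;*

*(c) $\|X^\top X-Y^\top Y\|_2\le2\delta\Delta/K$.*

**Proof:** Let $E_0$ be the part of $X$ orthogonal to the reference points, so that $\|E_0\|_F^2\le\Delta$. We construct residuals satisfying $\|E_\ell\|_2^2\le\Delta2^{-\ell}$.

At step $\ell$, set $S=GE_{\ell-1}$, where $G$ is a fresh public Gaussian sketch with $m$ rows. The Gaussian covariance bound [17] states that, for $t\ge1$ and with probability $1-e^{-t}$,
$$\|E^\top G^\top GE-E^\top E\|_2\le C\big(\|E\|_2\sqrt{b/m}+b/m\big),\qquad b=\|E\|_F^2+t\|E\|_2^2.$$
Also, $\|GE\|_F^2$ has mean $\|E\|_F^2$ and variance at most $2\|E\|_F^4/m$. Hence $m=\tilde O(4^L2^{-\ell})$ ensures, except with probability $1/(200L)$, that
$$\|S^\top S-E_{\ell-1}^\top E_{\ell-1}\|_2\le\frac{\Delta2^{-L}}L,\qquad\|S\|_F^2\le\Big(1+\frac1{2L}\Big)\|E_{\ell-1}\|_F^2. \tag{4}$$
Inductively, $\|S\|_F^2\le2\Delta$.

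Give column $s_j$ the integer weight $1+\lfloor N\|s_j\|^2/\Delta\rfloor$. The clients report their total weights. The server then samples $n$ columns independently, with probabilities $p_j$ proportional to the weights. Note that $\|s_j\|^2/p_j\le3\Delta$.

Let $\hat S$ have the sampled columns $\hat s=s_j/\sqrt{np_j}$, and put $\lambda=\Delta2^{-\ell-1}$. Conjugate each matrix $\hat s\hat s^\top+\lambda I/n$ by $(SS^\top+\lambda I)^{-1/2}$. The results are independent and positive semidefinite. Their norms are at most $b'=(3\Delta/\lambda+1)/n$, and their expected sum is $I$. By the matrix Chernoff bound [18], their sum dominates $I/2$ except with probability $me^{-1/(8b')}$. Thus $n=\tilde O(2^\ell)$ gives, except with probability $1/(200L)$,
$$SS^\top\preceq2\hat S\hat S^\top+\lambda I.$$

The clients upload the directions of the sampled columns, with Euclidean error at most $2^{-L}/4$. Let $Y^\ell$ be the coordinates of the projection of $S$ onto the span of these uploads. Let $E_\ell$ be the orthogonal residual. Then
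$$\|E_\ell\|_2^2\le2\cdot3\Delta\cdot4^{-L}/16+\lambda\le\Delta2^{-\ell}.$$
Since $S^\top S=(Y^\ell)^\top Y^\ell+E_\ell^\top E_\ell$, (4) gives (a) and (b). Summing (4) and discarding $E_L$ gives (c). Each step costs $\tilde O(P+mn)=\tilde O(P+4^L)$ bits. ∎

**The sketch preserves the problem:** For any data matrix $Z$, define $\Psi_Z(H)=\min_WF_Z(W,H)-\|Z\|_F^2$. Lagrange duality for the norm constraints gives
$$\Psi_Z(H)=\sum_jR(h_j)+\sup_{D\succ0\text{ diagonal}}\Big\{-\big\langle Z^\top Z,\ H^\top(HH^\top+\mu I+D)^{-1}H\big\rangle-r_W^2\operatorname{tr}D\Big\}.$$
The matrix paired with $Z^\top Z$ is positive semidefinite, with trace at most $K$. Hence
$$|\Psi_X(H)-\Psi_Y(H)|\le2\delta\Delta\quad\text{for every }H. \tag{5}$$

Embed $a_i$ in block $0$ as $\bar a_i$, and write $y_j=\bar a_{i(j)}+u_j$. Then $\sum_j\|u_j\|^2\le3\Delta$. The embedded reference matrix has the same Gram matrix as $A$, and therefore the same optimal value. So (3) gives $f^\star(Y)\le8\Delta$.

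Fix an optimum $(W_\circ,H_\circ)$ for $Y$, and denote the columns of $H_\circ$ by $h_j^\circ$. It follows that
$$\sum_j\|W_\circ h_j^\circ-\bar a_{i(j)}\|^2\le22\Delta. \tag{6}$$
Shrinking a row block $W_\circ^\ell$ preserves feasibility and does not increase the ridge term. Optimality therefore implies
$$\|W_\circ^\ell H_\circ\|_F^2\le\langle Y^\ell,W_\circ^\ell H_\circ\rangle\le\sqrt K\,\|Y^\ell\|_2\,\|W_\circ^\ell H_\circ\|_F.$$
Consequently,
$$\|W_\circ^\ell H_\circ\|_F^2\le3K\Delta2^{-\ell}\qquad(\ell\ge1). \tag{7}$$

**The estimator:** We state it abstractly, since Appendix B uses it too. Let $W$ range over a set of candidates, and let
$$Q(W)=\sum_j\min_{h\in\mathcal H}q_W(j,h).$$
Suppose that the server can sample index $j$ with probability $p_j>0$. For each level $t=0,\dots,T$, suppose that we have:

- A random *code* $c_t(j)$ of $\beta_t$ bits, which determines $p_j$. It may use fresh public coins, which count as part of the code but cost nothing. The code $c_0$ is deterministic, and the server knows its histogram.
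- For each $W$, a random *proxy* $\theta_t$, independent of the codes. Its law has Kullback–Leibler divergence at most $\kappa_t$ from a law $\pi_t$ that does not depend on $W$.
- A *score* $q_t(\theta_t,c_t(j),h)$.

Fix $\alpha>0$ and put $a=\alpha/T$. For every $W$, assume that there are deterministic widths $0\le\tau_t(j,h)\le\tau_{t-1}(j,h)/2$ and random errors $e_t(j)\ge0$ such that
$$q_W+\tau_t-e_t\ \le\ q_t\ \le\ q_W+2\tau_t+e_t\quad\text{for all }j,h,\qquad\sum_j\frac{\mathbb Ee_t(j)^2}{p_j}\le a^2. \tag{8}$$

**Lemma 2.** *Suppose that a fixed candidate $W_\circ$, with minimizers $h_j^\circ$, satisfies*
$$\sum_j\tau_{t-1}(j,h_j^\circ)^2/p_j\le v_t\quad(1\le t\le T),\qquad\sum_j\tau_T(j,h_j^\circ)\le\alpha,$$
*where the numbers $v_t\ge a^2$ are known. At level $t$, take*
$$n_t=\big\lceil CT^3v_t(\kappa_{t-1}+\kappa_t+1)/\alpha^2\big\rceil$$
*samples, each costing $\beta_{t-1}+\beta_t$ bits. Then the server can form $\hat Q$ such that, with probability $0.99$,*
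$$\hat Q(W)\ge Q(W)-4\alpha\ \text{ for all }W,\qquad\hat Q(W_\circ)\le Q(W_\circ)+12\alpha.$$

**Proof:** Put $g_t(j)=\inf_hq_t$ and $D_t(j)=g_{t-1}(j)-g_t(j)$, with independent proxies at the two levels. By (8),
$$-e_{t-1}-e_t\ \le\ D_t(j)\ \le\ 2\tau_{t-1}(j,h_j)+e_{t-1}+e_t, \tag{9}$$
where $h_j$ minimizes $q_W(j,\cdot)$.

Write $\theta=(\theta_{t-1},\theta_t)$ and $\lambda=a/v_t$. For the $s$th sampled index $j_s$, the two codes determine the function $Z_s(\theta)=D_t(j_s)_+/p_{j_s}$. Define
$$\hat D_t(W)=\frac1{\lambda n_t}\sum_{s=1}^{n_t}\mathbb E_{\theta\mid W}\log(1+\lambda Z_s(\theta)),\qquad\hat Q(W)=\sum_j\mathbb Eg_0(j)-\sum_{t=1}^T\hat D_t(W).$$

*All candidates.* For fixed $\theta$, the inequality $1+x\le e^x$ gives
$$\mathbb E\exp\Big(\sum_s\log(1+\lambda Z_s(\theta))-n_t\lambda\,\mathbb EZ_1(\theta)\Big)\le1.$$
Integrate over $\pi_{t-1}\otimes\pi_t$ and apply Markov's inequality. Then use $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^\phi$. Except with probability $1/(200T)$, simultaneously for all $W$,
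$$\hat D_t(W)\le\sum_j\mathbb ED_t(j)_++\frac{\kappa_{t-1}+\kappa_t+\log(200T)}{\lambda n_t}\le\sum_j\mathbb ED_t(j)+3a.$$
The last step uses (9) and $\sum_j\mathbb Ee_t(j)\le a$, which follows from (8) by Cauchy–Schwarz. Telescoping gives
$$\hat Q\ge\sum_j\mathbb Eg_T(j)-3\alpha\ge Q-4\alpha.$$

*The candidate $W_\circ$.* Here (9) gives $\mathbb EZ_1^2\le16v_t$, where the expectation includes $\theta$. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
$$\mathbb E\hat D_t\ge\sum_j\mathbb ED_t(j)-8a,\qquad\operatorname{Var}\hat D_t\le16v_t/n_t.$$
By Chebyshev's inequality, $\hat D_t\ge\sum_j\mathbb ED_t(j)-9a$ except with probability $1/(200T)$. Hence
$$\hat Q(W_\circ)\le\sum_j\mathbb Eg_T(j)+9\alpha\le Q(W_\circ)+12\alpha.\qquad∎$$

**Losses and widths:** Apply Lemma 2 to all feasible $W$ for $Y$, with $\alpha=\delta\Delta$. Abbreviate $\bar a=\bar a_{i(j)}$, and set
$$q_W(j,h)=\|Wh-\bar a\|^2-2\langle u_j,Wh-\bar a\rangle+R(h). \tag{10}$$
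This equals $\|y_j-Wh\|^2+R(h)-\|u_j\|^2$.

Let $\rho_j$ be the least number $2^i\sqrt{\Delta/N}$, with integer $i\ge0$, that is at least $\|u_j\|$. Take $p_j\propto\rho_j^2$. Then
$$\sum_j\rho_j^2\le13\Delta,\qquad\rho_j^2/p_j\le13\Delta,\qquad p_j\ge1/(13N). \tag{11}$$

For each $W$, choose a symmetric matrix $B$ on a grid of inverse-polynomial spacing such that
$$0\prec B-\sum_{\ell\ge1}2^\ell(W^\ell)^\top W^\ell\preceq I/(N\Xi^2).$$
Put $\sigma(h)^2=h^\top Bh/K$. For $W_\circ$, (7) gives
$$\sum_j\sigma(h_j^\circ)^2\le4L\Delta. \tag{12}$$
With a polylogarithmic factor $\Lambda$ chosen below, define
$$\tau_t=2\Lambda2^{-t}\rho_j\sigma(h)\quad(t\ge1),\qquad\tau_0=4\rho_j\|Wh-\bar a\|+2\Lambda\rho_j\sigma(h).$$
Each score will be an approximation of (10), plus $\frac32\tau_t$. Thus (8) holds if the approximation error is at most $\tau_t/2+e_t$.

**Codes and proxies:** At level $0$, the code is $(i(j),\rho_j)$, and its histogram costs $\tilde O(PK)$ bits. The proxy consists of $B$ and rounded versions of $W^\top W$ and $W^0$. These determine $\|Wh-\bar a\|$ up to rounding, and a uniform prior gives $\kappa_0=\tilde O(K^2)$. We approximate (10) by omitting its inner product, with error at most $\tau_0/2$.

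At level $t\ge1$, put $\ell_t=t+\lceil\log_2K\rceil$ and $r=2^{\ell_t}$. Call blocks $0,\dots,\ell_t$ the *head*, and any remaining blocks the *tail*.

The code adds rounded versions of $u_j^{\rm hd}$ and $Gu_j^{\rm tl}$, where $G$ is a fresh Gaussian sketch with $r$ rows. Thus $\beta_t=\tilde O(K2^t)$.

The proxy adds a rounded $W^{\rm hd}$ and $\tilde W=W^{\rm tl}+\Gamma$. The rows of $\Gamma$ are independent, and those in block $\ell$ have law $\mathcal N(0,2^{-\ell}B/r)$. The prior is uniform on the discrete parts and, given $B$, draws $\tilde W$ from the law of $\Gamma$. The Gaussian part of the divergence is
$$\frac r2\operatorname{tr}\Big(B^{-1}\sum_{\ell>\ell_t}2^\ell(W^\ell)^\top W^\ell\Big)\le\frac{rK}2.$$
Hence $\kappa_t=\tilde O(K^2 2^t)$.

We approximate (10) by replacing $\langle u_j^{\rm tl},W^{\rm tl}h\rangle$ with $\langle Gu_j^{\rm tl},G\tilde Wh\rangle$. Before rounding, the error is at most $2\sqrt K\|z\|\sigma(h)$ for every $h$, where
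$$z=B^{-1/2}\big(\tilde W^\top(G^\top G-I)+\Gamma^\top\big)u_j^{\rm tl}.$$
For fixed vectors $u,v$,
$$\mathbb E\langle v,(G^\top G-I)u\rangle^2\le2\|u\|^2\|v\|^2/r. \tag{13}$$
Let $d_\ell=\tilde O(2^\ell)$ be the number of rows in block $\ell$. Then
$$\mathbb E\|\tilde WB^{-1/2}\|_F^2\le\frac Kr+\frac Kr\sum_{\ell>\ell_t}d_\ell2^{-\ell}=\tilde O(K/r),\qquad\mathbb E\|B^{-1/2}\Gamma^\top u_j^{\rm tl}\|^2\le K\rho_j^2/r^2.$$
It follows that $\mathbb E\,K\|z\|^2=\tilde O(4^{-t}\rho_j^2)$.

The coordinates of $z$ are polynomials of degree at most three in Gaussian variables. Gaussian hypercontractivity [19] gives $(\mathbb E\|z\|^s)^{1/s}\le s^{3/2}(\mathbb E\|z\|^2)^{1/2}$ for $s\ge2$. Take $s$ logarithmic. A polylogarithmic $\Lambda$ then makes
$$\mathbb E\big(2\sqrt K\|z\|-\Lambda2^{-t}\rho_j\big)_+^2$$
smaller than any prescribed inverse polynomial.

All deterministic quantities above, including $\sigma(h)$, are polynomially bounded. So are the fixed-order moments of the random ones. Clipping and rounding each number to logarithmically many bits therefore adds an arbitrarily small inverse-polynomial mean-square error, uniformly in $h$. This proves (8).

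**Derivation of the main result:** By (6), (11) and (12), we may take $v_t=\tilde O(4^{-t}\Delta^2)$. By Cauchy–Schwarz, the condition on $\tau_T$ holds with $2^T=\tilde O(1/\delta)$. Level $t$ therefore costs
$$\tilde O\big(4^{-t}\delta^{-2}\cdot K^22^t\cdot K2^t\big)=\tilde O(K^3\delta^{-2})\ \text{bits}.$$

Let $\hat W$ minimize $\hat Q(W)+\mu\|W\|_F^2$ to within $\alpha$. By Lemma 2, it is $17\alpha$-optimal for $Y$. By (5), the $H$ of Step 4 minimizes $\Psi_X$ to within $21\delta\Delta$.

The final uploads determine $F_X(\cdot,H)$ up to an additive constant. Rounding them to logarithmic precision loses at most another $\delta\Delta$. The bound on $\Delta$ now gives (2). The first and last steps cost $\tilde O(PK(M+K))$ bits. ∎

## Appendix B: Proof of Theorem 2

Compute the reference points as before, so that $\Delta=O(\mathrm{km}(X))$. Let $Y=GX$ and $\bar a_i=Ga_i$, where $G$ is a Gaussian sketch with $\tilde O(\delta^{-2})$ rows. With probability $0.99$, it preserves all squared pairwise distances within a factor $1\pm\delta$, by the Johnson–Lindenstrauss lemma. It then preserves the cost of every partition. Define $u_j,\rho_j,p_j$ as in Appendix A. The reference points are data points, so (11) still holds.

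**A finite candidate set:** We approximate means by small samples, following [20]. Sample $n=\lceil K/\delta\rceil$ indices $j_1,\ldots,j_n$ from $p$. Upload their $\rho_j$ and rounded $u_j$, using $\tilde O(K\delta^{-3})$ bits. Put $b=\lceil1/\delta\rceil$. The candidates have columns
$$w_k=\frac1b\sum_{l=1}^b\bar a_{i_{kl}}+\frac1{nN_k}\sum_{s\in I_k}\frac{u_{j_s}}{p_{j_s}},$$
where $i_{kl}\in\{1,\ldots,K\}$, $N_k\in\{1,\ldots,N\}$, and $I_1,\dots,I_K$ partition $\{1,\dots,n\}$. The logarithm of their number is $\kappa=\tilde O(K/\delta)$.

Let $C_k$ be the nonempty optimal clusters for $Y$, with means $w_k^\star$. Take $N_k=|C_k|$ and $I_k=\{s:j_s\in C_k\}$. Draw each $i_{kl}$ as the reference index of a uniform member of $C_k$. Apart from rounding, $w_k$ is unbiased for $w_k^\star$, and
$$\mathbb E\sum_k|C_k|\,\|w_k-w_k^\star\|^2\le\frac1b\sum_k\sum_{j\in C_k}\|\bar a_{i(j)}-w_k^\star\|^2+\frac{13K\Delta}n=O(\delta\Delta).$$
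With probability $0.99$, some candidate $W_\circ$ therefore has cost at most $\mathrm{km}(Y)+O(\delta\Delta)$. It satisfies (6) with a different constant.

**Estimation:** Apply Lemma 2 with fresh samples, the losses (10) and $\alpha=\delta\Delta$. The proxy is $W$ itself, with a uniform prior, so $\kappa_t=\kappa$. Use the widths
$$\tau_t=2\Lambda2^{-t}\rho_j\|Wh-\bar a\|.$$
Level $0$ again omits the inner product. At level $t\ge1$, the code includes a rounded $G'u_j$, where $G'$ is a fresh Gaussian sketch with $4^t$ rows. We replace $\langle u_j,Wh-\bar a\rangle$ by $\langle G'u_j,G'(Wh-\bar a)\rangle$, and again add $\frac32\tau_t$.

Inequality (13), hypercontractivity and a sum over the $K$ values of $h$ give (8). Now $\beta_t=\tilde O(4^t)$ and $v_t=\tilde O(4^{-t}\Delta^2)$. Each level therefore costs $\tilde O(\kappa\delta^{-2})=\tilde O(K\delta^{-3})$ bits.

The minimizer of $\hat Q$ induces a partition whose cost for $X$ is at most $(1+O(\delta))\mathrm{km}(X)$. The clients upload its cluster sizes and sums, using $\tilde O(PKM)$ bits. ∎

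## Appendix C: Proof of Theorem 3

For the term $KM$, give one client the points $(k,b_k)$, $k=1,\ldots,K$, with independent uniform $b_k\in\{0,1\}^{M-1}$. The optimum is zero, so the output must determine every $b_k$. This takes $\Omega(KM)$ bits by Fano's inequality.

For the second term we use two results on set disjointness over a universe of size $n$.

- One instance requires $\Omega(n)$ bits with bounded error [21].
- There are constants $c_1,c_2>0$ such that a randomized protocol with $c_1Jn$ bits solves $J$ instances simultaneously with worst-case probability at most $2^{-c_2J}$ [22]. We need this only for large $J$.

Fix a small constant $\vartheta>0$, to be chosen below. Let $d=2m+1$ be the largest odd integer with $\epsilon\le\vartheta2^{-d/2}/(120d^7)$. Put
$$n=2^{d-1},\qquad\gamma=2^{-d/2}d^{-3},\qquad\eta=1/(20d^2),\qquad g=\eta\gamma/(2d).$$
Then $d\le M$, $n=\Omega(\epsilon^{-2}/\log^{14}(1/\epsilon))$, and $3d\epsilon\le\vartheta g$. Expectations and function norms below refer to the uniform meas on the cube.

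**Prescribing the costs:** For even functions on $\{\pm1\}^d$, define
$$(\mathcal A\phi)(s)=\mathbb E_z\,\phi(z)|\langle z,s\rangle|.$$
The eigenvalues of $\mathcal A$ are the even-degree Fourier coefficients of $|\sum_iz_i|$. The constant coefficient is at least $1$. For every even integer $x$,
$$|x+1|-|x-1|=\operatorname{sgn}(x+1)+\operatorname{sgn}(x-1).$$
So the coefficient of degree $2j+2$ equals that of the majority function in degree $2j+1$. By [19, Theorem 5.19], its magnitude is
$$\frac{\binom mj\binom{2m}m}{\binom{2m}{2j}4^m}\ge2^{-d/2}d^{-2}.$$
Here we used $\binom{2m}{2j}\le(m+1)\binom mj^2$ and $\binom{2m}m\ge4^m/d$. Hence $\|\mathcal A^{-1}\|\le d^22^{d/2}$.

Identify the universe with the pairs $\pm s$, and the two inputs with even functions $a,b$ taking values in $\{0,1\}$. Choose public independent signs $\xi(s)=\xi(-s)$. The clients compute
$$\phi_a=\gamma\mathcal A^{-1}(\xi a),\qquad\phi_b=\gamma\mathcal A^{-1}(\xi b).$$
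For any even $\psi$, the number $\mathbb E_z\phi_a\psi$ is a Rademacher sum with variance at most $2\gamma^2d^4\|\psi\|^2$. By Hoeffding's inequality, its magnitude exceeds $\gamma d^3\|\psi\|/2$ with probability at most $2e^{-d^2/16}$.

Apply this to the functions $n\mathbf 1_{\{\pm s\}}$ and $z_i\operatorname{sgn}\langle z,s\rangle$. With probability $1-o(1)$ as $d\to\infty$, both $\phi=\phi_a$ and $\phi=\phi_b$ satisfy
$$\|\phi\|_\infty\le\tfrac12,\qquad\big|\mathbb E_z\phi(z)z_i\operatorname{sgn}\langle z,s\rangle\big|\le\gamma d^3/2\quad\text{for all }i,s. \tag{14}$$
A client whose function violates (14) replaces it by zero. Both clients then round to multiples of $2^{-d}$.

**One gadget:** Give each anchor $\pm e_i$ weight $1$, and let the first client hold the anchors. Each client gives $z\in\{\pm1\}^d$ weight $\eta2^{-d-1}(1+\phi(z))$, using its own $\phi$. The total light weight $\bar\eta$ is at most $2\eta$. Multiplying all weights by $40d^24^d$ turns them into integer multiplicities.

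Define the *gain* of a partition as
$$\sum_C\frac{\|\text{weighted sum of }C\|^2}{\text{weight of }C}.$$
Its cost is the total weighted squared norm, which is at most $3d$, minus its gain.

Separating the light points from the anchors cannot decrease the gain, and the light points then contribute at most $2d\eta$. A cluster of anchors contributes at most $1$. It contributes at most $1-1/d$ if it contains an antipodal pair. Thus:

- One cluster has gain $0$, by symmetry.
- $k$ clusters have gain at most $k+2d\eta$.
- Two clusters have gain at most $2-0.9/d$, unless they split the anchors as $\{s_ie_i\}$ and $\{-s_ie_i\}$ for some $s$.

Fix such an $s$, and complete the partition optimally. Its centroids are within $4\eta/\sqrt d$ of $\pm s/d$. The difference of their squared distances to $z$ is therefore within $40\eta<4/d$ of $4\langle z,s\rangle/d$. Since $d$ is odd, $|\langle z,s\rangle|\ge1$. So the optimal completion assigns $z$ according to $\operatorname{sgn}\langle z,s\rangle$, and its gain is
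$$\mathcal G(s)=\frac2{d+\bar\eta/2}\Big\|\Big(1+\frac{\eta c}2\Big)s+\frac\eta2y(s)\Big\|^2.$$
Here $c=\mathbb Ez_1\operatorname{sgn}\sum_iz_i>0$ and $y(s)=\frac12\mathbb E_z(\phi_a+\phi_b)(z)\,z\operatorname{sgn}\langle z,s\rangle$. The light points assigned with $s$ have positive inner product with it, so $\mathcal G^\star=\max_s\mathcal G(s)\ge2-\eta$.

When (14) holds, we have, including rounding,
$$\langle s,y(s)\rangle=\tfrac\gamma2\xi(s)(a(s)+b(s))+o(\gamma),\qquad\|y(s)\|^2=o(\gamma).$$
Call the gadget *missed* if (14) holds and some common element has sign $+1$, but the partition is not an anchor split by a common element. In that case every $s$ outside the intersection has $\mathcal G(s)\le\mathcal G^\star-g$. Combining the cases, any partition into $k$ clusters satisfies
$$\text{gain}\le\mathcal G^\star+\tfrac32(k-2)-g\,\mathbf 1\{\text{missed}\}. \tag{15}$$

**Derivation of the main result:** Encode $J=\lfloor K/2\rfloor$ disjointness instances in translated gadgets. If $K$ is odd, add one isolated point. A polynomial separation ensures that no 2-approximate solution has a cluster meeting two of these parts. The gadgets then receive at most $2J$ clusters in total.

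Apply (15) to the nearest-centroid partition of the output, with a fixed rule for ties. Summing over the gadgets shows that its excess cost is at least $g$ times the number of missed gadgets. The optimum is at most $3dJ$. Hence a $(1+\epsilon)$-approximation misses at most $\vartheta J$ gadgets.

Both clients can simulate the server from the uploads. They run the protocol with $\xi$ and again with $-\xi$. For every anchor split $s$ obtained, they exchange $a(s)$ and $b(s)$, and they report an intersection only if they have verified one. By Markov's inequality, (14) fails in at most $\vartheta J$ gadgets with probability $1-o(1)$. So with probability at least $1/4$, at most $3\vartheta J$ answers are wrong.

For large $J$, flip a uniformly random set of at most $3\vartheta J$ answers. All answers are then correct with probability at least $2^{-\mathsf h(3\vartheta)J}/4$, where $\mathsf h$ is the binary entropy. Choose $\mathsf h(3\vartheta)\le c_2/2$. By [22], the protocol needs $\Omega(Jn)$ bits for all $J$ above a constant $J_0$.

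For $J\le J_0$, also require $3\vartheta J_0<1$. All answers are then correct with probability $1/4$, and errors are one-sided. A constant number of repetitions and [21] give the same bound. ∎

## Appendix D: Proof of Corollary 2 for ONMF

**Upper bound:** Discard zero columns. If the data lie on at most $K$ rays, the clients upload those rays. Otherwise, two nonparallel integer columns share a cluster in every solution, and the optimum is at least $\Xi^{-4}/4$.

Replace $x_j$ by $\|x_j\|^2$ copies of $x_j/\|x_j\|$. This leaves the cost of every set of rays unchanged. As observed in [23], the K-means optimum of the new data is at most twice the ONMF optimum, because $2(1-\cos\omega)\le2\sin^2\omega$ on $[0,\pi/2]$.

Apply Theorem 1 with $\mathcal H=\{te_k:0\le t\le1,\ 1\le k\le K\}$ and $r_W=1$, after rounding to inverse-polynomial precision and rescaling to integers. Replacing the output by its positive part cannot increase the cost of its rays. This gives relative error $O(\epsilon)$.

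**Lower bound:** Translate the instances of Theorem 3 into the nonnegative orthant, and append a constant coordinate $D$ that is a sufficiently large polynomial. The squared distance from $(x,D)$ to the ray through $(w,D)$, with $w\ge0$, is
$$\|x-w\|^2-\frac{\langle x-w,w\rangle^2}{D^2+\|w\|^2}.$$
Rays with $\|w\|\ge\sqrt D$, or with last coordinate zero, have squared distance $\Omega(D)$ from every sample. A near-optimal solution does not use them. For all other rays, the ONMF and K-means costs agree within a factor $1-1/D$. Theorem 3 therefore applies with accuracy $O(\epsilon)$. ∎

## References

[1] S. Wang and T.-H. Chang, "Federated matrix factorization: Algorithm design and application to data clustering," arXiv:2002.04930, 2020.

[2] M.-F. Balcan, S. Ehrlich and Y. Liang, "Distributed k-means and k-median clustering on general topologies," *NeurIPS*, 2013.

[3] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn and O. A. Sheikh-Omar, "Improved coresets for Euclidean k-means," *NeurIPS*, 2022.

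[4] V. Cohen-Addad, L. Wang, D. P. Woodruff and S. Zhou, "Distributed algorithms for Euclidean clustering," 2026.

[5] X. Zhu, Y. Tian, L. Huang and Z. Huang, "Space complexity of Euclidean clustering," *SoCG*, 2024.

[6] M.-F. Balcan, V. Kanchanapally, Y. Liang and D. P. Woodruff, "Improved distributed principal component analysis," *NeurIPS*, 2014.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[8] K. Makarychev, Y. Makarychev and I. Razenshteyn, "Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering," *STOC*, 2019.

[9] C. Boutsidis, D. P. Woodruff and P. Zhong, "Optimal principal component analysis in distributed and streaming models," *STOC*, 2016.

[10] Q. Zhang, "On the communication complexity of distributed clustering," arXiv:1507.00026, 2015.

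[11] J. Chen, H. Sun, D. P. Woodruff and Q. Zhang, "Communication-optimal distributed clustering," *NeurIPS*, 2016.

[12] Y. Li, R. Wang and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," *SODA*, 2020.

[13] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

[14] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.

[15] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747, 2017.

[16] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[17] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.

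[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] M. Inaba, N. Katoh and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," *SoCG*, 1994.

[21] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, 1992.

[22] H. Klauck, "A strong direct product theorem for disjointness," *STOC*, 2010.

[23] M. Charikar and L. Hu, "Approximation algorithms for orthogonal non-negative matrix factorization," *AISTATS*, 2021.
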